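# A SHORT PROOF OF THE MEMBERSHIP ALGORITHM FOR MARGINAL INDEPENDENCIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Paz's algorithm decides whether a marginal statement on n variables follows from a set Σ of statements by symmetry, decomposition and mixing. It uses O(|Σ| n) basic operations (comparisons of statements and deletions from them). We give a short, self-contained proof of this theorem. It rests on one invariant: every set of variables that the algorithm visits is independent of the remaining variables of the target.

## 1. INTRODUCTION

Three axioms, recalled in Section 2, account for all implications among marginal independence statements [GP]. The closure of a small set of statements under them can be exponentially large. Paz [P] showed that membership in the closure can nevertheless be decided in polynomial time, and the journal version of this result is [GPP].

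Paz's proof works from the bottom of the recursion upward. It derives the restriction of the target at every recursive call, by means of a rule on four sets:

(AP, BQ) & (A, P) & (B, Q) → (AQ, BP).

This rule takes three applications of mixing. Around it come its converse, lemmas on restricting derivations, and a lemma on the choices the algorithm makes. The same rule drives the completeness proof given in [GV, Theorem 6].

The proof below works from the top downward and needs none of these. The recursion cuts the variables of the target into blocks, and one application of mixing shows that each new block is independent of all the rest. The target is then reached from a trivial statement by moving blocks from left to right, each move being one application of mixing.

The algorithm and its bound are Paz's. Our Lemma 1 is not new either. It is the fact behind his rejection step, and it is the easy half of Matúš's description of independence by connected sets [M]. Repeated splitting into connected blocks also appears in [PS, Proposition 3.11], for statements with many parts, where the regrouping of parts is built into the definitions. Our invariant is the familiar test for mutual independence. The contribution here is to prove the theorem directly from it. The accounts of [GPP] and [M] are from memory, and no cited result is used in the proofs.

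## 2. THE PROBLEM

A *statement* is a pair (x, y) of disjoint finite sets of variables. It is *trivial* if x or y is empty. We write xy for x ∪ y. The closure **cl**(Σ) is the smallest set that contains Σ and the trivial statements and is closed under the following axioms.

1. Symmetry: (x, y) → (y, x)
2. Decomposition: (x, yz) → (x, y)
3. Mixing: (x, y) & (xy, z) → (x, yz)

Given a finite set Σ of statements and a target T = (u, v), we must decide whether T ∈ **cl**(Σ). As in [P], comparing two statements counts as one *basic operation*, and so does deleting a set of variables from a statement.

### Notation and Definitions

— W = uv is the set of variables of the target, and n = |W|.

— By axioms 1 and 2, a member of **cl**(Σ) stays in **cl**(Σ) when variables are removed from either side, and also when the sides are exchanged. We call such a step *weakening*.

— A statement (x, y) *splits* a set B if B ⊆ xy and B meets both x and y. A trivial statement splits no set.

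## 3. THE ALGORITHM

The output is Test(W), where Test is defined on subsets of W as follows.

**Test(B):**

1. If B ⊆ u or B ⊆ v, return True.
2. Else, if no member of Σ splits B, return False.
3. Else choose any (x, y) ∈ Σ that splits B, and return Test(B ∩ x) ∧ Test(B ∩ y).

This is Paz's procedure written in terms of sets. The exact correspondence is given at the end of Section 4.

Call the sets on which Test is invoked *blocks*, and those handled by Step 1 or 2 *final blocks*. Step 3 cuts a block into two nonempty parts. Hence the recursion ends, and the final blocks partition W.

**Lemma 1:** If a member of **cl**(Σ) splits a set B, then so does a member of Σ.

**Proof:** Trivial statements split nothing, so it suffices to check that whenever the conclusion of an axiom splits B, one of its premises does. This is clear for symmetry and decomposition. For mixing, let (x, yz) split B. If B meets z, then (xy, z) splits B. If not, then (x, y) does. □

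**Lemma 2:** (B, W − B) ∈ **cl**(Σ) for every block B.

**Proof:** For B = W the statement is trivial. Suppose it holds for B, and Step 3 cuts B into C and D. Weakening the chosen member of Σ gives (C, D). Mixing this with (CD, W − B) gives (C, W − C). The same argument applies to D. □

**Theorem 3:** Whatever choices are made in Step 3, the algorithm halts, and it returns True if and only if T ∈ **cl**(Σ).

**Proof:** Halting was noted above. Suppose the output is False. Then some block B was rejected in Step 2. It lies in neither u nor v, so T splits it, while no member of Σ does. By Lemma 1, T ∉ **cl**(Σ).

Suppose the output is True. Then every final block lies in u or in v, so v is a union of final blocks. Start from the trivial statement (W, ∅) and move these blocks to the right, one at a time. Let (xB, z) ∈ **cl**(Σ) be the current statement, where B is the next block and x is the rest of the left side. Weakening (B, W − B), which Lemma 2 provides, gives (x, B). Mixing (x, B) with (xB, z) gives (x, Bz), which completes the move. After the last move the statement is (u, v) = T. □

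## 4. THE COMPLEXITY OF THE ALGORITHM

We may assume that T is nontrivial and Σ is nonempty, since otherwise the first call gives the answer at once.

The calls form a binary tree whose leaves are disjoint nonempty subsets of W. There are therefore at most n leaves and at most 2n − 1 calls.

Store a block B as the statement T_B = (B ∩ u, B ∩ v). Step 1 asks whether T_B is trivial. To see whether a member of Σ splits B, delete its variables outside B and compare the result with T_B. It splits B exactly when the result is nontrivial and has the same variables as T_B. The two new blocks of Step 3 come from two deletions in T_B. Thus a call takes O(|Σ|) basic operations, and we have proved the following.

**Theorem 4:** Whatever choices are made in Step 3, the algorithm uses O(|Σ| n) basic operations.

Both theorems hold for the procedure Find exactly as it is given in [P]. Called on T_B or its symmetric image, Find performs the three steps of Test(B) with one shortcut. It returns True at once if deleting the variables outside B turns some member of Σ into T_B, up to symmetry. This costs O(|Σ|) comparisons per call.

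When the shortcut applies to a nontrivial T_B, Test may choose that same member in Step 3. It then gets the blocks B ∩ u and B ∩ v, and accepts both in Step 1. So every run of Find is a run of Test with some of these last calls omitted, and it gives the same answer. This proves Theorems 7 and 8 of [P].

## 5. REMARKS

1. For a nontrivial T ∈ **cl**(Σ), the proof is itself a derivation of T of length O(n). Mixing is used once for each block other than W and once for each move, so at most 3n − 3 times. Each use needs a bounded number of other steps. The existence of derivations of linear length is stated without proof in [P, Remark 2].

2. We also recover the description by connected sets: (u, v) ∈ **cl**(Σ) if and only if every subset of uv that meets both u and v is split by a member of Σ. The condition is necessary by Lemma 1. It is sufficient by Theorem 3, because it prevents Step 2 from ever rejecting.
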